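\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\DYN}{DYN}
\DeclareMathOperator{\len}{len}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Mixing exponentially many predictions:\\ tight bounds for metrical task systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $\ell$ predictors for a metrical task system (MTS), an online algorithm would like to compete with their best combination in hindsight. The optimal competitive ratio is $\Theta(\ell^2)$, exponentially worse than for covering problems. We show that this ratio can only be forced by combinations that switch between predictors exponentially often. In every metric space, a single randomized algorithm is $O(\log\ell\,\log^2 m)$-competitive against combinations with $m$ switches, for all $m$ at once. For $\ell\le m\le 2^{\ell^{c}}$, where $c>0$ is a constant, the optimal ratio is $\Theta(\log\ell\,\log^2m/\log\log m)$. The same methods determine the randomized competitive ratio of MTS in terms of the number of states $n$ and the aspect ratio $\Delta$: it is $\Theta(\log n\cdot\log\min\{n,\Delta\})$. Finally, there are metrics on which every online covering formulation of the $k$-server problem, of any size, loses a factor $\Omega(\log^2k/\log\log k)$ in the rounding. This is almost the entire competitive ratio of the problem.
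\end{abstract}

\section{Introduction}

A learning-augmented algorithm often has many predictors at its disposal, each of them accurate on a different part of the input. How many it can usefully consult depends on how its guarantee degrades with their number $\ell$. If the dependence is logarithmic, it can afford a separate predictor for every model in a large class. For fractional online covering, Anand, Ge, Kumar and Panigrahi~\cite{AGKP} achieve this: their algorithm is $O(\log\ell)$-competitive against the best dynamic combination of the predictors.

Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon~\cite{ACEPS} asked whether such guarantees extend to \emph{metrical task systems}~\cite{BLS}, a class that includes caching, $k$-server and convex body chasing. They related the question to layered graph traversal and deduced from~\cite{BCR22,BCR23} that the optimal randomized ratio is $\Theta(\ell^2)$. The deterministic ratio is $\Theta(2^\ell)$~\cite{CT}. They also gave a $(1+\epsilon)$-competitive algorithm for bounded spaces, provided that the benchmark pays much more than the diameter per switch. For a benchmark with $m$ switches in a general space, that approach leads to a ratio linear in $m$.

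Polylogarithmic bounds are known in special cases. For $m=0$ the ratio is $\Theta(\log\ell)$~\cite{ABM,FFKRRV}. Layered graphs of width $\ell$ in which all edges have the same length admit ratio $O(\log^2\ell)$~\cite{BCC}. We obtain a ratio that is logarithmic in $\ell$ and polylogarithmic in $m$, with no assumption on the space, the costs or the length of the input. We also prove a matching lower bound.

Our techniques apply to MTS without predictions as well. On $n$ points, the randomized ratio is $O(\log^2n)$, and it is $O(\log n)$ on hierarchically separated trees (HSTs)~\cite{BCLL}. It is $\Omega(\log n)$ on every space and $\Omega(\log^2n)$ on some~\cite{BCR23}. When states are combinatorial objects, however, $n$ is typically exponential in the aspect ratio $\Delta$. Here the multi-embeddings of Bartal and Mendel~\cite{BM}, together with~\cite{BCLL}, give $O(\log n\log\Delta\log\log\Delta)$, whereas~\cite{BCR23} gives $\Omega(\log n+\log^2\Delta)$ for $\Delta\le n$. We close this gap.

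The last topic is the search for a covering LP for the $k$-server problem, modelled on the one for weighted paging~\cite{BBN}; see~\cite{GKP}. Formulations with an additional property, called configuration-encoding, were ruled out in~\cite{ACEPS}. We rule out all formulations.

\subsection{Preliminaries}

\paragraph{Metrical task systems.} An algorithm starts at a point $s_0$ of a metric space $(M,d)$. At time $t=1,\dots,T$ it sees a task $c_t\colon M\to[0,\infty]$, picks a state $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. The offline optimum is $\OPT$. A \emph{set request} $R\subseteq M$ is the task that is $0$ on $R$ and $\infty$ elsewhere. Finite spaces are scaled to have minimum distance $1$, so that the \emph{aspect ratio} $\Delta$ equals the diameter.

\paragraph{Predictions.} Before choosing $s_t$, the algorithm sees states $\varphi_{1t},\dots,\varphi_{\ell t}$ suggested by the predictors. A \emph{combination} is a solution of the form $s_t=\varphi_{i_tt}$. It \emph{switches} whenever $i_t\ne i_{t-1}$. As in~\cite{ACEPS}, $\DYN$ is the least cost of a combination, and $\DYN^{\le m}$ is the least cost of one with at most $m$ switches. A subscript $t$ refers to the first $t$ tasks.

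\paragraph{Competitive ratio.} Algorithms are randomized, and the input is fixed in advance. An algorithm is $\rho$-competitive against a benchmark $B$ if its expected cost is at most $\rho B+\beta$, with $\beta$ independent of the input. It is \emph{strictly} $\rho$-competitive if $\beta=0$. We write $\log x$ for $\max\{1,\log_2x\}$.

\subsection{Our results}

Our main result is an algorithm with ratio of order
\[
\rho(\ell,m):=\log^2m\cdot\Big(1+\frac{\log\ell}{\log\log m}\Big).
\]

\begin{theorem}\label{thm:mix}
For every MTS with $\ell$ predictors, there is an algorithm that is strictly $O(\rho(\ell,m))$-competitive against $\DYN^{\le m}$, simultaneously for all $m\ge0$.
\end{theorem}

In particular, the ratio against the unrestricted benchmark $\DYN$ is $O(\log\ell\log^2T)$, and a ratio of $\Omega(\ell^2)$ requires $2^{\Omega(\ell)}$ switches. The next theorem shows that the form of $\rho(\ell,m)$ is inherent to the problem.

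\begin{theorem}\label{thm:mixLB}
There is a constant $C$ such that, for all $m\ge9$ and $\ell\ge(\log m)^C$, there is a metric space on which every algorithm with $\ell$ predictors has competitive ratio
\[
\Omega\Big(\frac{\log\ell\cdot\log^2m}{\log\log(\ell m)}\Big)
\]
against $\DYN^{\le m}$.
\end{theorem}

For large $\ell$, the two bounds agree up to a constant factor throughout the range $\ell\le m\le2^{\ell^{1/C}}$. For smaller $m$ they differ by a factor $O(\log\log\ell/\log\log m)$. We leave open this gap, as well as the exact transition to $\Theta(\ell^2)$ for larger $m$. We make no claims about running time.

Without predictions, we obtain the following.

\begin{theorem}\label{thm:aspect}
MTS on any space with $n$ points and aspect ratio $\Delta$ has an $O(\log n\cdot\log\min\{n,\Delta\})$-competitive algorithm. For all $n\ge2$ and $\Delta\ge1$, this is optimal on some space with at most $n$ points and aspect ratio at most $\Delta$.
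\end{theorem}

For $\Delta\le n$, the algorithm uses neither an embedding nor a regularizer. It moves to the minimizer of a randomly perturbed work function. A different argument does better when small balls are small. Its guarantee resembles Dudley's entropy integral~\cite{Dudley}.

\begin{theorem}\label{thm:volume}
Let $N_j$ be the largest number of points in a closed ball of radius $2^j$ in a finite space $M$. Then MTS on $M$ has an algorithm with competitive ratio
\[
O\Big(\Big(\sum_{j=0}^{\lceil\log_2\Delta\rceil}\sqrt{\log N_j}\Big)^2\Big).
\]
\end{theorem}

On the Hamming cube $\{0,1\}^q$ we have $N_j\le(eq/2^j)^{2^j}$ for $2^j\le q$, so the sum is $O(\sqrt q)$. By the universal lower bound of~\cite{BCR23}, the competitive ratio of the cube is therefore $\Theta(q)$.

Our last result uses terminology defined in Section~\ref{sec:cover}.

\begin{theorem}\label{thm:cover}
For every $k\ge6$, there is a space with $k+1$ points on which every online covering formulation of the $k$-server problem has loss $\Omega(\log^2k/\log\log k)$. There is also an HST on which every such formulation has loss $\Omega(\log k/\log\log k)$.
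\end{theorem}

The number of variables and constraints is unrestricted. A recent preprint~\cite{OAI} gives an $O(\log^2k)$-competitive $k$-server algorithm on all metrics. With it, loss $O(\log^2 k)$ is attained by the trivial LP that merely records the value of $\OPT$. In the worst case, no covering LP improves on this one by more than a factor $O(\log\log k)$.

\subsection{Organization}

Section~\ref{sec:game} reduces our problems to a game on trees. Section~\ref{sec:halving} gives a short recursive strategy, which proves Theorem~\ref{thm:volume} and already has ratio $O(\log\ell\log^2m)$. Sections~\ref{sec:aspect} and~\ref{sec:switch} prove the upper bounds of Theorems~\ref{thm:aspect} and~\ref{thm:mix}. Both lower bounds come from one construction in Section~\ref{sec:hard}. Section~\ref{sec:cover} treats covering formulations.

\section{Reduction to a game on trees}\label{sec:game}

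Passing to a tree of shortest paths is a standard step in layered graph traversal~\cite{FFKRRV,BCR22}. We need a version with unit edges. The depth of a vertex $v$ is denoted $|v|$, and every vertex counts as its own ancestor and descendant.

\begin{definition}
An instance of the \emph{front game} is a finite sequence of \emph{fronts} $F_0=\{\text{root}\},F_1,F_2,\dots$ in a rooted tree with unit edges. Each front is a nonempty finite antichain, and each vertex of $F_t$ descends from a vertex of $F_{t-1}$. The tree consists of the ancestors of front vertices and is revealed together with them. At time $t$, the player must walk to a vertex of $F_t$. The \emph{width} is $\max_t|F_t|$, the \emph{size} is the number of vertices, and the \emph{height} is one more than the largest depth.
\end{definition}

A vertex that leaves the front never returns. We say that a strategy \emph{travels at most $V$} on a class of instances if its expected total distance is at most $V$ on each of them.

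Instances will arise from \emph{layered trees}, in which each node of layer $t$ is joined to a parent in layer $t-1$ by an edge of nonnegative integer weight. Contract the edges of weight $0$ and subdivide the others into unit edges. Then let $F_t$ consist of the topmost images of nodes of layer $t$.

To \emph{round} a sequence of costs, keep its infinite terms, and replace its finite terms by the increments of the integer parts of their partial sums. This can be done online. It changes the sum of any run of consecutive finite terms by less than $1$.

\begin{lemma}\label{lem:redmix}
Suppose a strategy travels at most $V$ on instances of width at most $\ell$ and height at most $3m+4$. Then for each $B>0$ there is an algorithm that, on inputs with $\DYN^{\le m}\le B$, has expected cost at most $(5V+1)B/(m+1)$ and stays within distance $O(B)$ of $s_0$.
\end{lemma}

\begin{proof}
Scale so that $B=m+1$. Form a layered graph with a root for $s_0$ and nodes $(i,t)$ for the states $\varphi_{it}$. Join all pairs of nodes in consecutive layers. The \emph{cost} of an edge is the movement and service cost of the corresponding step. Call the edges from $(i,t-1)$ to $(i,t)$ \emph{straight}. For each $i$, round their costs to obtain their \emph{weights}. Any other edge of cost $f$ gets weight $\lfloor f\rfloor+1$.

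A forward path of weight $g$ has at most $g+1$ maximal straight runs, so its cost is at most $2g+1$. The benchmark's path has at most $m+1$ straight runs and at most $m+1$ other edges, so its weight is at most $3m+3$. Build online a shortest path tree on the nodes at weighted distance at most $3m+3$ from the root. Play the front game on it, and at time $t$ use the state of the layer-$t$ node that the player occupies. This state is within distance $O(B)$ of $s_0$.

While the player stays at one vertex, we follow a straight path of weight $0$ and pay at most $1$ in total. When it moves distance $q\ge1$, we pay at most the cost of the two paths from the common ancestor of the old and new nodes. This is at most $2q+2\le4q$. The expected total is at most $5V+1$.
\end{proof}

On a finite space we can also control the size of the instance.

\begin{lemma}\label{lem:redmts}
Let $M$ have $n$ points, let $B\ge1$ be an integer, and put $L=3B+2$. A task sequence with $\OPT\le B$ can be turned online into an instance of height at most $L$ and size at most $2n^2L^2$, with the following properties. Distinct vertices of a front represent distinct states, whose distance is at most that of the vertices. A walk of length $V$ yields a solution of cost at most $2V+1$.
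\end{lemma}

\begin{proof}
Replace $d$ by the metric $\hat d=\lceil d\rceil\le2d$. For each $x$, round the sequence $(c_t(x))_t$ to $(\hat c_t(x))_t$. The service cost of a solution changes by at most one plus its number of moves. Hence the new optimum is at most $3B+1$, and a solution of new cost $V$ has original cost at most $2V+1$.

Let $w_t(x)$ be the least new cost of serving $t$ tasks and then moving to $x$. This work function is integral and nondecreasing in $t$. Say that $y\ne x$ \emph{dominates} $x$ at time $t$ if $w_t(x)=w_t(y)+\hat d(x,y)$. Let $S_t$ be the set of undominated $x$ with $w_t(x)<L$. Then $S_0=\{s_0\}$ and $S_t\neq\emptyset$. For $x\in S_t$, a solution attaining $w_t(x)$ serves task $t$ at $x$. Domination is transitive, so there is $y\in S_{t-1}$ with
\[
w_t(x)=w_{t-1}(x)+\hat c_t(x)=w_{t-1}(y)+\hat d(y,x)+\hat c_t(x).
\]
Attach node $(x,t)$ to $(y,t-1)$ with weight $\hat d(y,x)+\hat c_t(x)$. Its depth is then $w_t(x)<L$. Tree distances dominate $\hat d$, and the tree path from any node of layer $t-1$ to $(x,t)$ also pays for $\hat c_t(x)$. This gives both properties.

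The function $\min\{w_t,L\}$ changes at most $nL$ times. At all other times, $S_t=S_{t-1}$ and all new weights are $0$. A change creates at most $nL$ vertices, which gives the size bound.
\end{proof}

\begin{observation}\label{obs:phase}
Fix a family of tasks on a finite space of diameter $\Delta$, and let $r\ge1$. Suppose an algorithm pays at most $r\Delta$ in expectation whenever $\OPT\le3\Delta$. Then some algorithm pays $O(r)(\OPT+\Delta)$ on every sequence from the family.
\end{observation}

\begin{proof}
End a phase with the first task $c_t$ that brings the optimum of the phase, measured from $s_0$, above $3\Delta$. Serve this task at a minimizer of $c_t$, return to $s_0$, and restart. A complete phase costs us at most $(r+2)\Delta+\min c_t$. It costs any solution at least $\max\{2\Delta,\min c_t\}$.
\end{proof}

\section{A first bound by halving}\label{sec:halving}

We use the standard guarantee for multiplicative weights with switching costs; see Blum and Burch~\cite{BB}.

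\begin{lemma}\label{lem:experts}
Consider $w$ algorithms, each active from the start until a time determined online by the input. Suppose each pays at most $V>0$ in expectation while active, and active algorithms are always within distance $D$ of each other. Let $\lambda>0$. Starting at a uniformly random one, we can follow active algorithms for as long as any exist, at expected cost at most
\[
\Big(1+\frac{\ln w}{\lambda}\Big)V+D(\lambda+\ln w).
\]
\end{lemma}

\begin{proof}
Let $Vp_t(i)$ be the expected cost of algorithm $i$ up to time $t$, and let $\Phi_t=\sum_{i\text{ active}}e^{-\lambda p_t(i)}$. At time $t$, follow the active algorithm $i$ with probability $q_t(i)=e^{-\lambda p_t(i)}/\Phi_t$, independently of the algorithms' own randomness. Put $\delta_t=\ln(\Phi_{t-1}/\Phi_t)\ge0$, so that $\sum_t\delta_t\le\lambda+\ln w$.

Since $q_{t-1}\ge e^{-\delta_t}q_t$, consecutive choices can be coupled to differ with probability at most $1-e^{-\delta_t}\le\delta_t$. A change costs at most $D$ extra. By Jensen's inequality, $\lambda\sum_iq_t(i)(p_t(i)-p_{t-1}(i))\le\delta_t$. So step $t$ costs at most $(V/\lambda+D)\delta_t$.
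\end{proof}

Such bounds have long been composed along the levels of an HST~\cite{BBBT}. We compose them by repeatedly halving the budget of the benchmark.

\begin{lemma}\label{lem:halving}
Consider instances in which, for each $j\ge1$ and each vertex $v$, every front contains at most $w_j$ descendants of $v$ at distance less than $2^j$ from $v$. On those of height at most $2^h$, some strategy travels at most $2^hA_h^2$, where $A_h=1+\sum_{j=1}^h\sqrt{2(1+\ln w_j)}$.
\end{lemma}

\begin{proof}
The case $h=0$ is trivial. For $h\ge1$, let $u=2^{h-1}$, $A=A_{h-1}$ and $H=1+\ln w_h$. While the front has vertices of depth less than $u$, these form an instance of height at most $u$, and we play it inductively.

Afterwards, all fronts lie below a fixed set of at most $w_h$ vertices of depth $u$. Run the inductive strategy in each of their subtrees for as long as it meets the front. Combine these strategies by Lemma~\ref{lem:experts}, with $V=uA^2$, $D=4u$ and $\lambda=A\sqrt H/2$. Walking to the first of them costs at most $4u$. The total is at most
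\[
2uA^2+4uA\sqrt H+4uH\le2u\big(A+\sqrt{2H}\big)^2.\qedhere
\]
\end{proof}

With $w_j=\ell$, Lemmas~\ref{lem:redmix} and~\ref{lem:halving} give cost $O(B\log\ell\log^2m)$ whenever $\DYN^{\le m}\le B$.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Apply Lemma~\ref{lem:redmts} with $B=\lceil3\Delta\rceil$. Its instances satisfy the hypothesis of Lemma~\ref{lem:halving} with $w_j=N_{j+1}$ and $h=\log_2\Delta+O(1)$. Since $N_j=n$ for all $j\ge\lceil\log_2\Delta\rceil$, the additional terms change the sum by at most a constant factor. Observation~\ref{obs:phase} completes the proof.
\end{proof}

\section{Bounded aspect ratio}\label{sec:aspect}

Halving pays for the choice among all options anew at every scale. If the whole tree is small, it suffices to pay once. Our strategy follows the perturbed leader, in the sense of Kalai and Vempala~\cite{KV}, with perturbations at all dyadic scales.

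For use in Section~\ref{sec:switch}, we extend the game. Each front vertex $v$ shows a \emph{load} $p_t(v)\in[0,1]$, which is nondecreasing in $t$ and is part of the input. A player that is at $v$ at both times $t-1$ and $t$ incurs \emph{service} $p_t(v)-p_{t-1}(v)$.

\begin{lemma}\label{lem:leader}
Let $2\le L\le N$ and $0<\epsilon\le1/2$. For instances of height at most $L$ and size at most $N$, there is a strategy that
\begin{enumerate}
\item[(a)] travels $O(\epsilon^{-1}L\log L\log N)$;
\item[(b)] incurs expected service at most $L/(1-\epsilon)+1$;
\item[(c)] is at time $t$ at depth at most $\min_{v\in F_t}|v|+1+\epsilon L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\{0,\dots,\lfloor\log_2L\rfloor\}$ and $\eta=\epsilon/(8\ln N)$. For $j\in J$, let $v^j$ be the ancestor of $v$ at depth $2^j\lfloor|v|/2^j\rfloor$. Draw independent exponential variables $Z_{j,w}$ of mean $1$, for all $j\in J$ and all vertices $w$. Define the \emph{length} of a vertex and the \emph{score} of a front vertex by
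\[
\len(v)=1-\eta\sum_{j\in J}Z_{j,v^j},\qquad
\psi(v)=\sum_{w\text{ ancestor of }v}\len(w)+(1-\epsilon)p(v).
\]
The player goes to the \emph{leader}, the front vertex of least score. Almost surely there are no ties, because $Z_{0,v}$ affects the score of $v$ and of no other vertex in the same front.

Call $v$ \emph{bad} if $\len(v)\le1-\epsilon$. Since $\E e^{Z_{j,w}/2}=2$, a given vertex is bad with probability at most $2^{|J|}N^{-4}\le2N^{-3}$. So a bad vertex exists with probability at most $1/N$. Once one is revealed, the player abandons the scores. It then occupies a shallowest front vertex, and moves only when that vertex leaves the front. This adds distance at most $2LN$ and service at most $N$, hence at most $2L$ and $1$ in expectation. It also respects (c).

Before a bad vertex appears, all scores lie in $(1-\epsilon,L+1-\epsilon]$, and proper descendants have larger scores. So the minimum score $\Psi$ is nondecreasing and grows by less than $L$ in total. Service $x$ raises $\Psi$ by $(1-\epsilon)x$, which proves (b). Also $(1-\epsilon)(|v|+1)\le\psi(v)\le|v|+2$, which proves (c).

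For (a), split each time step into elementary steps that affect one front vertex $a$. An elementary step raises the load of $a$, replaces $a$ by proper descendants, or deletes $a$. Deletions come last, so fronts stay nonempty. Splitting can only lengthen the leader's walk. For each elementary step, let $f$ be the change of $\Psi$ clipped to $[0,L]$. We define $f$ for all values of the $Z$'s, even if there are bad vertices.

Without bad vertices, $\sum f\le L$. In any case $\sum f\le N+NL$, because loads rise by at most $N$ in total and each vertex is removed at most once. Hence
\begin{equation}\label{eq:sumf}
\E\sum f\le2L+1.
\end{equation}

Fix an elementary step affecting $a$, and a scale $j\in J$ with $2^j\le|a|+1$. Cut the path from the root to $a$ into segments of $2^j$ vertices, starting at the root. Let $w$ be the top vertex of the last complete segment. Let $\mathcal E_j$ be the event that $0<f<L$ and the new leader is not a descendant of $w$. For $2^j>|a|+1$, let $\mathcal E_j$ be empty. We claim that
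\begin{equation}\label{eq:exit}
\eta2^j\Pr[\mathcal E_j]\le\E f.
\end{equation}

Condition on all variables except $Z=Z_{j,w}$. Each score $\psi(v)$ is affine in $Z$, with slope $-\eta\,n(v)$ for some $0\le n(v)\le2^j$. Here $n(a)=2^j$, and $n(v)=0$ unless $v$ descends from $w$. So $f$ is a continuous piecewise linear function of $Z$. Wherever $0<f<L$, the old leader must be $a$. If $v$ denotes the new leader, then almost everywhere on this set
\[
f'=\eta\,(2^j-n(v))\ge0.
\]
This derivative equals $\eta2^j$ on $\mathcal E_j$. Outside the set, $f'=0$ almost everywhere. Integration by parts against the exponential density gives $\E f'(Z)=\E f(Z)-f(0)\le\E f(Z)$, and \eqref{eq:exit} follows.

Suppose the leader climbs $q\ge1$ edges in this step, before any bad vertex has appeared. Then the old leader is $a$, and $0<f<L$. Take the largest $j$ with $2^{j+1}-1\le q$. The last complete segment at scale $j$ lies among the last $q$ vertices of the path to $a$. None of these is an ancestor of the new leader, so $\mathcal E_j$ occurs. Thus $q\le4\sum_j2^j\mathbf 1_{\mathcal E_j}$.

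By \eqref{eq:sumf} and \eqref{eq:exit}, the expected total climb is at most $4|J|(2L+1)/\eta$. The length of the walk is at most twice its climb plus $L$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aspect}, upper bound]
Use Lemma~\ref{lem:leader} with zero loads and $\epsilon=1/2$. By Lemma~\ref{lem:redmts}, sequences with $\OPT\le\lceil3\Delta\rceil$ can be served at expected cost
\begin{equation}\label{eq:budget}
O\big(\Delta\log\Delta\log(n\Delta)\big).
\end{equation}
For $\Delta\le n$, apply Observation~\ref{obs:phase}. For $\Delta>n$, the claim is the $O(\log^2n)$ bound of~\cite{BCLL}.
\end{proof}

\section{Few switches in arbitrary metrics}\label{sec:switch}

An instance of small width and height can still have exponential size. We therefore apply Lemma~\ref{lem:leader} to a limited range of scales at a time. Within such a range, property (c) lets us ignore most of the tree.

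\begin{lemma}\label{lem:window}
Suppose a strategy travels at most $V>0$ on instances of width at most $\ell$ and height at most $u$. Then for each integer $K\ge2$, some strategy travels at most
\[
(K+2)V+O\big(uK^2\log K\log(\ell K)\big)
\]
on instances of width at most $\ell$ and height at most $Ku$.
\end{lemma}

\begin{proof}
For a vertex $v$ of depth divisible by $u$, its \emph{cell} consists of its descendants at distance less than $u$. The cells form a tree of height at most $K$. Let $C_t$ be the set of topmost cells that meet $F_t$. These sets are the fronts of an instance of width at most $\ell$.

While a cell $Q$ belongs to $C_t$, no vertex of $F_t$ lies above it. So the sets $F_t\cap Q$, preceded by the top vertex of $Q$, form an instance of height at most $u$. Run an independent copy of the given strategy on it. Let the load of $Q$ be the expected distance this copy has travelled so far, divided by $V$. The loads depend only on the input.

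Let $k_t$ be the least depth of a cell of $C_t$ in the cell tree. Obtain $C'_t$ by replacing each cell deeper than $k_t+2$ by its ancestor at depth $k_t+2$. Since $k_t$ is nondecreasing, the sets $C'_t$ again form an instance of width at most $\ell$.

We claim that this instance has size at most $K\ell^3$. Each of its cells $Q$ has at most $\ell$ children, because every child has a descendant in the first front that contains no ancestor of $Q$. Cells at depth $i\ge2$ appear only once $k_t\ge i-2$. From the first such time on, all fronts lie below a fixed set of at most $\ell$ cells at depth $i-2$. So there are at most $\ell^3$ cells at each depth.

Play on $(C'_t)_t$ using Lemma~\ref{lem:leader}, with $L=K$, $N=K\ell^3$ and $\epsilon=1/(2K)$. By (c), the chosen cell has depth at most $k_t+1$, so it belongs to $C_t$. Go to the position of its copy of the given strategy.

The choice of cell is independent of these copies. By (b), the steps in which the cell does not change have expected total length at most $(K+2)V$. A move of distance $q\ge1$ in the cell tree costs at most $(q+2)u\le3qu$. These moves are bounded by (a).
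\end{proof}

\begin{lemma}\label{lem:width}
On instances of width at most $\ell$ and height at most $L\ge2$, some strategy travels $O(L\,\rho(\ell,L))$.
\end{lemma}

\begin{proof}
Let $K\ge2$ be the least integer with $K^K\ge L$, and put $\Lambda=\log K\log(\ell K)$. Then $K^2\Lambda=O(\rho(\ell,L))$. Lemma~\ref{lem:window} gives strategies for height $K^i$ that travel at most $K^ir_i$, where
\[
r_0=1,\qquad r_{i+1}=(1+2/K)\,r_i+O(K\Lambda).
\]
So $r_i=O(K^2\Lambda)$ for $i\le K$. Choose $i$ with $K^i<L\le K^{i+1}$. Apply Lemma~\ref{lem:window} once more, with $u=K^i$ and with $\lceil L/K^i\rceil\in[2,K]$ in place of $K$. The result is $O(LK^2\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
For $j\ge1$, let $m_j=2^{2^j}$ and $\rho_j=\rho(\ell,m_j)\ge4^j$. The least $j$ with $m_j\ge m$ has $\rho_j=O(\rho(\ell,m))$. It therefore suffices to pay $O(U_T)$, where $U_t=\inf_j\rho_j\DYN_t^{\le m_j}$. While $\DYN_t=0$, we stay at $s_0$ for free. Let $t_0$ be the first time with $\DYN_{t_0}>0$.

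Fix a guess $U\ge U_{t_0}$. Let $\mathcal A_j$ be the algorithm given by Lemmas~\ref{lem:redmix} and~\ref{lem:width} for $m_j$ switches and budget $U/\rho_j$. It is active while $\rho_j\DYN_t^{\le m_j}\le U$. During this time it pays $O(U)$ in expectation and stays within $O(4^{-j}U)$ of $s_0$. Only finitely many indices can be active at time $t_0$. Let $j^*$ be the largest.

For $j=j^*-1,\dots,1$, combine $\mathcal A_j$ with the combination of $\mathcal A_{j+1},\dots,\mathcal A_{j^*}$, using Lemma~\ref{lem:experts} with $w=2$ and $\lambda=2^j$. Each application multiplies the cost bound by at most $1+2^{-j}$ and adds $O(2^{-j}U)$. The result pays $O(U)$ and stays within $O(U)$ of $s_0$ for as long as $U_t\le U$.

At time $t\ge t_0$, use the least guess of the form $2^iU_{t_0}$ that is at least $U_t$. Whenever a new guess $U$ is adopted, simulate its algorithm from the beginning and join it at cost $O(U)$. The costs form a geometric series with sum $O(U_T)$.
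\end{proof}

\section{Hardness}\label{sec:hard}

We build on the $\Omega(\log^2n)$ lower bound of Bubeck, Coester and Rabani~\cite{BCR23}; see also Ramesh~\cite{Ramesh}. From~\cite{BCR23} we take recursive diamond-like graphs, the random interleaving of parallel branches, and chunks of requests with a price for quitting. That construction has two branches. We let $b$ branches race with exponential clocks, which gains a factor $\log b$. We also represent each waiting branch by a small net, which keeps the number of predictors small. All tasks in this section are set requests.

\subsection{A race between branches}

Fix $b\ge2$. The graph $G_0$ is a unit edge from a source to a sink. The graph $G_{j+1}$ consists of $b$ \emph{branches} that share only their source and sink. Each branch is a unit edge followed, in series, by \emph{blocks} that are copies of
\[
G_0,G_0,G_1,G_1,\dots,G_j,G_j.
\]
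The last block is the \emph{exit}, and the others are \emph{racing blocks}.

By induction, $G_j$ has at most $(3b)^j$ edges, and every vertex lies on a shortest source--sink path, of length $3^j$. So the diameter is $3^j$. Blocks are isometric subspaces. A racing block $G_i$ is at distance at least $3^i$ from both terminals, and hence from all other branches. Put $\alpha_j=3^j/2$.

\begin{definition}
A \emph{hard sequence} on $G_j$ is a random finite request sequence that ends with $\{\text{sink}\}$ and is divided into $\nu\ge1$ \emph{chunks}. Chunk $k$ has a \emph{size} $a_k\in(0,\alpha_j]$. There is a filtration of histories $(\mathcal F_k)_k$ such that $\mathcal F_{k-1}$ determines the first $k-1$ chunks, whether chunk $k$ exists, and its size. The \emph{value} $\mu=\E\sum_ka_k$ is finite, and:
\begin{enumerate}
\item[(H1)] Given $\mathcal F_{k-1}$, every online algorithm pays at least $a_k$ in expectation on chunk $k$. This holds even if it may start anywhere and may quit the chunk at any moment for a price of $3^j$.
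\item[(H2)] $\E\nu\le\mu/\alpha_j+1$.
\end{enumerate}
\end{definition}

Every online algorithm pays at least $\mu$ in expectation on a hard sequence. On $G_0$ we take the single chunk $\{\text{source}\},\{\text{sink}\}$, with size $1/2$.

For each $i$, fix an arbitrary nonempty \emph{waiting set} of vertices of $G_i$. To construct the sequence on $G_{j+1}$, sample independent sequences for all blocks. Then run the following race in continuous time.

Each branch goes through the chunks of its racing blocks in order. Before a chunk of size $a$, it \emph{waits} in that chunk's block for an independent exponential time of mean $a$. It then \emph{plays} the chunk in zero time. This means that the chunk's requests are issued in order, each enlarged by the waiting sets of the blocks where the other remaining branches are waiting. A branch that has played all these chunks is eliminated, unless it is the only one left. This \emph{winner} goes through its exit in the same way, and finishes at a time $\Gamma$.

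After every play except the last, we request the union of the current waiting sets. We do the same at each time $0,\alpha,2\alpha,\dots$ before $\Gamma$, where $\alpha=\alpha_{j+1}$. Chunk $k$ of the new sequence consists of the requests issued during $[(k-1)\alpha,k\alpha)$. The history $\mathcal F_k$ records all plays before time $k\alpha$, their times, and the histories of the blocks up to these plays. The size is the expected duration,
\[
a_k=\E\big[\min\{\Gamma,k\alpha\}-(k-1)\alpha\bigm|\mathcal F_{k-1}\big].
\]
The timing and the sizes do not depend on the choice of waiting sets.

\begin{lemma}\label{lem:race}
This is a hard sequence on $G_{j+1}$, of value $\E\Gamma$.
\end{lemma}

\begin{proof}
The value is $\E\Gamma<\infty$ by the tower rule. Almost surely $\nu=\lceil\Gamma/\alpha\rceil$, which gives (H2).

For (H1), condition on $\mathcal F_{k-1}$. Let $\tau$ be the time at which the algorithm quits, or $\min\{\Gamma,k\alpha\}$ if it does not. For now, lower the price of quitting to $3^j$.

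Between plays and before $\tau$, the algorithm is in a block $H$ where some branch is waiting. Say $H$ is a copy of $G_i$ and the pending chunk has size $a$. By memorylessness, this chunk is played at rate $1/a$. During that play, regard the algorithm as an algorithm on $H$ that quits as soon as the real one quits or serves a request outside $H$. Either action really costs at least $3^i$. Indeed, requested points outside $H$ lie in other branches, and no other branches remain if $H$ is an exit. The sequence in $H$ is independent of the other blocks and of the clocks of the race. So by induction, the play costs at least $a$ in conditional expectation.

Thus expected cost accrues at rate at least $a\cdot(1/a)=1$, and the total is at least $\E[\tau-(k-1)\alpha]$. The true price of quitting is higher by $2\cdot3^j\ge\alpha$. This pays for the part of the interval after $\tau$.
\end{proof}

The race lasts as long as its slowest branch, which is noticeably slower than an average branch.

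\begin{lemma}\label{lem:gain}
Take a hard sequence on $G_j$ of value $\mu$. Let $X=\sum_ka_kE_k$, where the $E_k$ are independent exponential variables of mean $1$, independent of the sequence. If $X_1,\dots,X_b$ are independent copies of $X$, then
\[
\E\max_iX_i\ge\mu+\Omega(g),\qquad\text{where }g=\min\big\{\mu,\sqrt{\alpha_j\mu\ln b}\big\}.
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_j$, $S=\sum_ka_k$ and $Y=\max_{i\ge2}X_i$. By Jensen's inequality,
\[
\E\max_iX_i=\mu+\E(Y-X_1)^+\ge\mu+\E(Y-\mu)^+.
\]
Let $\theta\le1/2$ be a small positive constant. If $\Pr[S\le\mu-\theta g]\ge1/4$, then
\[
\E(Y-\mu)^+\ge\E(X-\mu)^+=\E(\mu-X)^+\ge\E(\mu-S)^+\ge\theta g/4.
\]

Otherwise, by (H2) and Markov's inequality, with probability at least $1/2$ we have both $S>\mu-\theta g\ge\mu/2$ and $\nu\le4(\mu/\alpha+1)$. Condition on such sizes. The variance of $X$ is then
\[
\sigma^2=\sum_ka_k^2\ge S^2/\nu\ge\mu\min\{\alpha,\mu\}/32.
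\]
Let $q=\max\{1,\lfloor\min\{\sigma^2/(2\alpha^2),\log_{144}b\}\rfloor\}$. If $\mu\le\alpha$, then $\sigma=\Omega(\mu)$. If $\mu>\alpha$, then $\sigma^2=\Omega(\alpha\mu)$ and $q=\Omega(\min\{\mu/\alpha,\ln b\})$. In both cases $\sigma\sqrt q=\Omega(g)$, with a constant independent of $\theta$.

Since $a_k\le\alpha$, we can greedily split the terms $a_k(E_k-1)$ into $q$ groups, each of variance at least $\sigma^2/(2q)$. The sum $W$ of a group with variance $s^2$ has $\E W^4\le9s^4$. H\"older's inequality gives $\E W^+=\E|W|/2\ge s/6$. The Cauchy--Schwarz inequality then gives $\Pr[W\ge s/12]\ge1/144$.

With probability at least $144^{-q}\ge1/(144b)$, this happens in all groups. In that case $X\ge S+\sigma\sqrt q/17\ge\mu+\theta g$, provided $\theta$ is small enough. Hence $\Pr[X\ge\mu+\theta g]\ge1/(288b)$, and so $\Pr[Y\ge\mu+\theta g]=\Omega(1)$.
\end{proof}

\begin{lemma}\label{lem:value}
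The sequence on $G_h$ has value $\mu_h=\Omega(3^hh^2\log b)$.
\end{lemma}

\begin{proof}
In $G_{j+1}$, select the branch that waits longest in its last racing block. Its earlier blocks are independent of this selection, and take expected time $2\sum_{i<j}\mu_i$. The winner's exit takes expected time $\mu_j$. With $P_j=\sum_{i\le j}\mu_i$, Lemma~\ref{lem:gain} gives
\[
\mu_{j+1}\ge2P_j+\Omega\big(\min\{\mu_j,\sqrt{\alpha_j\mu_j\ln b}\}\big).
\]
In particular, $P_{j+1}\ge3P_j$ and $\mu_j\ge2P_j/3$. Moreover, $\mu_1$ is at least the expected maximum of $b$ exponential variables of mean $1/2$, which exceeds $(\ln b)/2$. So for $j\ge1$, the numbers $y_j=P_j/(3^j\ln b)$ satisfy $y_j\ge1/6$ and $y_{j+1}\ge y_j+\Omega(\sqrt{y_j})$. It follows that $y_h=\Omega(h^2)$.
\end{proof}

We turn to the offline cost, starting from the source. Let $\nu^*$ be the largest number of chunks in any of the sequences sampled for blocks, at any level of the recursion.

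\begin{lemma}\label{lem:offline}
If every vertex of $G_i$ is within distance $r_i$ of its waiting set, then the sequence on $G_h$ has
\[
\OPT\le3^h+2\nu^*\sum_{i<h}3^{h-i}r_i.
\]
\end{lemma}

\begin{proof}
Follow the winner, and in each of its blocks follow the recursively defined solution. Before each chunk of a block $G_i$, go to the nearest point of the waiting set, and return when the chunk is played. This serves all intervening requests for at most $2r_i$. Apart from these round trips, the solution walks along one source--sink path of length $3^h$. This path crosses at most $3^{h-i}$ copies of $G_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aspect}, lower bound]
Let every waiting set be the whole block, so that $\OPT\le3^h$. Repeat the sequence independently, requesting the source between repetitions. By Lemma~\ref{lem:value}, the competitive ratio on $G_h$ is $\Omega(h^2\log b)$, whatever the additive constant.

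Take $h=\lfloor\min\{\log_3\Delta,\log_{36}(n-1)\}\rfloor$. If $h\ge1$, let $b=\lfloor(n-1)^{1/h}/3\rfloor\ge(n-1)^{1/(2h)}$. Then $G_h$ has at most $n$ vertices, and $h^2\log b=\Omega(h\log n)$. If $h=0$, the $\Omega(\log n)$ bound for uniform metrics~\cite{BLS} suffices.
\end{proof}

\subsection{Reducing the number of predictors}

\begin{lemma}\label{lem:small}
For $h\ge1$, the waiting sets can be chosen so that the sequence on $G_h$ has $\E\OPT=O(3^h)$ and every request has at most $b^{O(\log(h\log b))}$ points.
\end{lemma}

\begin{proof}
We first bound $\E\nu^*$. Since it does not depend on the waiting sets, we may take them to be whole blocks. For $1\le j\le h$, every suffix of the sequence on $G_j$ then has optimum at most $3^j$ from the source. By \eqref{eq:budget}, an online algorithm serves such a suffix at expected cost $O(3^jh^2\log b)$.

By (H1), the same bound holds for the expected remaining duration of the race, given any history $\mathcal F_k$. So the conditional expected number of remaining chunks is at most an integer $Q=O(h^2\log b)$. Repeated use of Markov's inequality gives $\Pr[\nu>2Qx]\le2^{-x}$ for all integers $x\ge0$. At most $h(3b)^h$ sequences are sampled for blocks, so a union bound gives $\E\nu^*=O(h^3\log^2b)$.

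Next we show that for each integer $\kappa\ge0$, the vertices of $G_i$ can be covered by $(3b)^\kappa$ balls of radius $3^{i-\kappa}$ centred at vertices. For $\kappa>i$, take all vertices as centres. Otherwise, the ball around the source covers everything up to the first block $G_{i-\kappa}$ of each branch, or all of $G_i$ if $\kappa=0$. Covering the remaining blocks inductively, we use at most $1+2b\sum_{\kappa'<\kappa}(3b)^{\kappa'}\le(3b)^\kappa$ balls.

Take the centres as waiting sets, with $\kappa=\lceil\log_3(h^4\log^2b)\rceil$. Lemma~\ref{lem:offline} gives
\[
\E\OPT\le3^h\big(1+2h\,3^{-\kappa}\,\E\nu^*\big)=O(3^h).
\]
Each level adds at most $b$ waiting sets to a request. So requests have at most $1+hb(3b)^\kappa$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixLB}]
Let $h=\lfloor\log_3m\rfloor-1$ and $b=\lfloor\ell^{1/(C'\log\log(\ell m))}\rfloor$. Choose the constant $C'$ so that the requests of Lemma~\ref{lem:small} have at most $\ell$ points. Then choose $C$ so that $b\ge2$. The metric space consists of copies of $G_h$ scaled by $1,2,3,\dots$ and glued at their source $s_0$.

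Suppose an algorithm has ratio $r\ge1$ against $\DYN^{\le m}$. By using a sufficiently large copy and rescaling, we obtain an algorithm on $G_h$ with ratio $r$ and additive constant at most $1$.

Given requests of size at most $\ell$, assign a distinct predictor to each requested point. Let a point that lies in two consecutive requests keep its predictor. Then every feasible solution is a combination that switches only when it moves. If $\OPT\le3\cdot3^h\le m$, it follows that $\DYN^{\le m}=\OPT$.

Observation~\ref{obs:phase} now gives an online algorithm that pays $O(r)(\OPT+3^h)$ on all sequences of such requests. Lemmas~\ref{lem:value} and~\ref{lem:small} imply $r=\Omega(h^2\log b)$, which is the claimed bound.
\end{proof}

\section{Consequences for covering LPs}\label{sec:cover}

We use the definition of~\cite[Section~6]{ACEPS}, with a parameter in place of its constant factor. Fix a metric space and an initial configuration of $k$ servers. A $k$-server solution is \emph{lazy} if it moves only when the request is uncovered, and then moves one server to it. Consider programs
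\[
\min c^\top x\quad\text{subject to}\quad A_tx\ge b_t\quad(t=1,\dots,T),\qquad x\in[0,1]^N,
\]
with nonnegative data. The vector $c$ is fixed in advance, and $(A_t,b_t)$ is determined by the first $t$ requests. The program may depend on an upper bound for $T$. A \emph{monotone solution} is a coordinatewise nondecreasing sequence $x(1),x(2),\dots$ in which $x(t)$ satisfies the constraints up to time $t$.

\begin{definition}
These programs are an \emph{online covering formulation with loss $\gamma$} if the following hold.
\begin{enumerate}
\item[(C1)] Every lazy $k$-server solution can be converted online into a monotone solution of no greater cost. Here online means that $x(t)$ depends only on the first $t$ requests and configurations.
\item[(C2)] Every monotone solution can be converted online into a randomized $k$-server solution of expected cost at most $\gamma\,c^\top x(T)$.
\end{enumerate}
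\end{definition}

We use the standard algorithm for online fractional covering~\cite{BN}. Given constraints $\sum_{e\in S}y_e\ge1$ with $|S|\le\ell$ online, it maintains a nondecreasing feasible $y\ge0$ whose weighted cost is $O(\log\ell)$ times the optimum. It needs the weight of a variable only when that variable first occurs.

\begin{lemma}\label{lem:cover}
Suppose the $k$-server problem on a space with $k+1$ points, starting with only $s_0$ uncovered, has an online covering formulation with loss $\gamma$. Then set requests of size at most $\ell$ can be served online from $s_0$ at expected cost $O(\gamma\log\ell)\OPT$.
\end{lemma}

\begin{proof}
Identify a configuration with its uncovered point, the \emph{hole}. As in~\cite{ACEPS}, translate a set request $R_t$ into a batch of $k$-server requests. The batch has $\lceil2\Delta\rceil$ rounds, each of which requests all points outside $R_t$.

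Consider solutions for the set requests that move only when forced to. By the triangle inequality, one of them is optimal. Each corresponds to a lazy $k$-server solution of equal cost. Build online the shortest path tree of these solutions. Its layer $t$ has one node for each reachable point of $R_t$.

For a node $v$ in layer $t$, apply (C1) to the solution given by its root path, and let $x_v$ be the vector at the end of batch $t$. Let $x_{\text{root}}=0$. For the edge $e$ from $u$ to its child $v$, put $\delta_e=x_v-x_u$. Since the conversion is online and monotone, $\delta_e\ge0$. Give $e$ the weight $c^\top\delta_e$. The optimal root path then has weight at most $\OPT$.

When $R_t$ arrives, add the constraint $\sum_{e\in S}y_e\ge1$ for every inclusion-minimal edge set $S$ that separates the root from layer $t$. Each such set has at most $\ell$ edges and meets the optimal path. So we can maintain a feasible nondecreasing $y$ with $\sum_ey_e\,c^\top\delta_e=O(\log\ell)\OPT$.

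By the max-flow min-cut theorem, there is a random node of layer $t$ whose root path uses each edge $e$ with probability at most $y_e$. Thus the coordinatewise minimum
\[
x=\min\Big\{\mathbf 1,\sum_ey_e\delta_e\Big\}
\]
dominates a convex combination of the vectors $x_v$ of layer $t$. It therefore satisfies all constraints up to the end of batch $t$. Using it throughout that batch gives a monotone solution of cost $O(\log\ell)\OPT$.

Apply (C2) and make the resulting algorithm lazy. Follow its hole. If the hole lies in $R_t$ at some moment of batch $t$, serve $R_t$ there. Otherwise the hole moves in every round and pays at least $2\Delta$, which covers a round trip to $R_t$. We pay at most twice the cost of the $k$-server algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $b=2$ and $h=\lfloor\log_6k\rfloor$. Attach pendant vertices to the source of $G_h$ until there are $k+1$ points. By Lemmas~\ref{lem:value} and~\ref{lem:small}, there is a random sequence of requests of size at most $\ell=(2h)^{O(1)}$ that has $\E\OPT=O(3^h)$ and costs every online algorithm $\Omega(3^hh^2)$.

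We may cut this sequence off at a large fixed length. Indeed, Theorem~\ref{thm:aspect} serves the remainder, if there is one, at cost $O(h^2)(\OPT+3^h)$. The expectation of this cost tends to $0$ as the cutoff grows. Lemma~\ref{lem:cover} now gives $\gamma\log\ell=\Omega(h^2)$, which is the first claim.

By~\cite{FRT}, there is a random HST metric on the same points that dominates the original metric and stretches each distance by $O(\log k)$ in expectation. Suppose all these HSTs had formulations with loss $\gamma$. Sampling one and applying Lemma~\ref{lem:cover} would serve the sequence at expected cost $O(\gamma\log\ell\log k)\,\E\OPT$. Hence $\gamma=\Omega(\log k/\log\log k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKP} K.~Anand, R.~Ge, A.~Kumar, and D.~Panigrahi. Online algorithms with multiple predictions. In \emph{ICML}, 2022.

\bibitem{ACEPS} A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon. Mixing predictions for online metric algorithms. In \emph{ICML}, 2023. arXiv:2304.01781.

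\bibitem{ABM} Y.~Azar, A.~Broder, and M.~Manasse. On-line choice of on-line algorithms. In \emph{SODA}, 1993.

\bibitem{BCC} X.~Bai, C.~Coester, and R.~Cosson. Unweighted layered graph traversal: Passing a crown via entropy maximization. In \emph{SODA}, 2025.

\bibitem{BBN} N.~Bansal, N.~Buchbinder, and J.~Naor. A primal-dual randomized algorithm for weighted paging. In \emph{FOCS}, 2007.

\bibitem{BBBT} Y.~Bartal, A.~Blum, C.~Burch, and A.~Tomkins. A polylog($n$)-competitive algorithm for metrical task systems. In \emph{STOC}, 1997.

\bibitem{BM} Y.~Bartal and M.~Mendel. Multiembedding of metric spaces. \emph{SIAM J. Comput.}, 34(1), 2004.

\bibitem{BB} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Mach. Learn.}, 39(1):35--58, 2000.

\bibitem{BLS} A.~Borodin, N.~Linial, and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{J. ACM}, 39(4):745--763, 1992.

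\bibitem{BCR22} S.~Bubeck, C.~Coester, and Y.~Rabani. Shortest paths without a map, but with an entropic regularizer. In \emph{FOCS}, 2022.

\bibitem{BCR23} S.~Bubeck, C.~Coester, and Y.~Rabani. The randomized $k$-server conjecture is false! In \emph{STOC}, 2023.

\bibitem{BCLL} S.~Bubeck, M.~B. Cohen, J.~R. Lee, and Y.~T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. \emph{SIAM J. Comput.}, 50(3):909--923, 2021.

\bibitem{BN} N.~Buchbinder and J.~Naor. The design of competitive online algorithms via a primal-dual approach. \emph{Found. Trends Theor. Comput. Sci.}, 3(2--3):93--263, 2009.

\bibitem{CT} C.~Coester and A.~Tudose. Chasing small sets optimally against adaptive adversaries. arXiv:2605.10927, 2026.

\bibitem{Dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1(3):290--330, 1967.

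\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69(3):485--497, 2004.

\bibitem{FFKRRV} A.~Fiat, D.~Foster, H.~Karloff, Y.~Rabani, Y.~Ravid, and S.~Vishwanathan. Competitive algorithms for layered graph traversal. \emph{SIAM J. Comput.}, 28(2):447--462, 1998.

\bibitem{GKP} A.~Gupta, A.~Kumar, and D.~Panigrahi. A hitting set relaxation for $k$-server and an extension to time-windows. In \emph{FOCS}, 2021.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3):291--307, 2005.

\bibitem{OAI} OpenAI. Squared-logarithmic randomized $k$-server on arbitrary metrics. Preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem{Ramesh} H.~Ramesh. On traversing layered graphs on-line. \emph{J. Algorithms}, 18(3):480--512, 1995.

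\end{thebibliography}

\end{document}
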